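# Adaptive Tracking with Asymptotic Identification of Time-Varying Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous controller and an estimator are constructed for fully actuated nonlinear systems that are linear in unknown time-varying parameters, including an additive disturbance. The parameters and their derivatives are bounded by unknown constants, and the derivatives have a known modulus of continuity. The regressor is sufficiently smooth, the state is measured without noise, and the reference is known in advance. From every initial state, the tracking error decays at any prescribed rate with bounded input and bounded feedback gain. Under a rank condition on state derivatives of the regressor, the parameter estimation error decays at the same rate, although the reference need not be exciting. The estimator uses vanishing nested pulses and samples ever faster. For regressors analytic in the state, a necessary and sufficient condition is given for identification at every rate. Identification is shown to be incompatible with finite-time tracking and with an input as regular as the parameter derivative.

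## I. Introduction

An adaptive controller is usually expected to track a reference and, when the data permit, to learn the plant. For time-varying parameters, the first task is much better understood than the second. Patil, Sun, Bhasin and Dixon [1] obtained semi-global asymptotic tracking with a continuous input by placing a robust integral of the sign of the error (RISE) term [2] in the update law. Their theorem assumes known bounds on the parameters and on two of their derivatives. It guarantees only that the estimation error is bounded, and they list identification as future work.

Subsequent results strengthen the tracking conclusion. RISE controllers converge exponentially [3], also under output feedback [4], and congelation of variables gives regulation without restricting the rate of parameter variation [5]. Super-twisting controllers reject Lipschitz perturbations in finite time [6], [7], with adaptive gains when the bound is unknown [8]. None of these results recovers the individual parameters.

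Results on estimation require more structure or conclude less. Under excitation conditions, the methods of [9], [10] bring the estimation error to a residual set. Exact convergence is available for an injective regressor [11], for parameters in the span of finitely many known functions [12], and for parameters affine in time [13]. In the model of [1], the regressor is never injective and the parameters obey no known generator. No earlier result that achieves both tracking and parameter convergence for that model is known to the author.

The obstacle is already present in the scalar system

$$\dot x=a(t)x+d(t)+u, \tag{1}$$

where $a$ and $d$ have bounded second derivatives and $x$ is to be driven to zero. Suppose that $y=ax+d$ is known exactly. For every constant $c$, the pair $(a+c,\ d-cx(t))$ produces the same $y$. The two pairs can be told apart only if $x(t)$ is less regular than $d(t)$ is allowed to be.

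This suggests a remedy. Move $x$ from $0$ to $b$ and back during $[t-h,t+h]$. Then

$$y(t)-\tfrac12y(t-h)-\tfrac12y(t+h)=a(t)b+O(h^2).$$

The choice $b=h^{3/2}$ reveals $a(t)$ to within $O(h^{1/2})$, while the size and the speed of the pulse both vanish with $h$. For a further term $a_2(t)x^2$, one pulse is insufficient. A bounded input forces $b=O(h)$, so the contribution $a_2b^2$ is no larger than the parameter drift. The design below therefore places much shorter pulses at the three sampling instants of a longer one. The short pulses measure $\partial y/\partial x$, and the long pulse differentiates that measurement. Repeating this step gives state derivatives of any fixed order, with no additional regularity of the parameters in time.

Several ingredients come from earlier work. The feedback and its quadratic Lyapunov function are those of the generalized super-twisting algorithm [7], and raising the gain until sliding is exact follows [8]. A single level of pulses is a form of signal injection [14]. Vanishing excitation has been used for constant parameters [15]. The principle that a rough signal can be separated repeatedly from a more regular drift underlies the deterministic Norris lemma of [16].

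The contribution is the nested construction and the resulting characterization. Theorem 1 extends the theorem of [1] to all initial states, unknown bounds and any prescribed rate, and adds parameter convergence under a rank condition. Theorem 2 characterizes identifiability at every rate for regressors analytic in the state. Theorem 3 shows that the regularity requirements cannot be removed.

## II. Dynamic Model

The plant is that of [1], namely

$$\dot x=Y_h(x,t)\theta_f(t)+d(t)+u=Y(x,t)\theta(t)+u, \tag{2}$$

where $x,u,d\in\mathbb R^n$, $\theta_f\in\mathbb R^m$ with $m\ge1$, and

$$Y\triangleq\begin{bmatrix}Y_h&I_n\end{bmatrix},\qquad \theta\triangleq\begin{bmatrix}\theta_f\\ d\end{bmatrix}.$$

The regressor $Y$ is known, $\theta$ is unknown, and $x$ is measured exactly. Vector norms are Euclidean.

A *modulus* is a continuous, concave, increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The class $\mathcal C^\omega$ consists of the bounded functions $f$ such that

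$$\|f(t)-f(t')\|\le C\,\omega(|t-t'|) \tag{3}$$

for some constant $C$. It is closed under products and contains all bounded Lipschitz functions.

**Assumption 1.** The parameter $\theta$ is bounded and continuously differentiable, and $\dot\theta\in\mathcal C^\omega$ for a known modulus $\omega$.

Such a parameter is called *admissible*. Neither $\bar\theta\triangleq\sup_t\|\theta(t)\|$ nor any other bound is known. The parameters considered in [1] are admissible with $\omega(h)=h$.

**Assumption 2.** For an integer $k\ge1$, $Y_h$ is of class $C^{k+1}$. Its partial derivatives of orders $0,\dots,k+1$ are bounded on $\{\|x\|\le R\}\times[0,\infty)$ for each $R$.

The case $k=1$ corresponds to the two derivatives of the regressor used in the analysis of [1]. Let $J(x,t)$ be the matrix obtained by stacking the $M\triangleq\binom{n+k}{k}$ blocks $\partial_x^\alpha Y(x,t)$ over the multi-indices $|\alpha|\le k$.

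## III. Control Design

### A. Control Objective

Let $e\triangleq x-x_d$ and $\tilde\theta\triangleq\theta-\hat\theta$, where $x_d$ is the reference and $\hat\theta$ is the estimate.

**Assumption 3.** The reference $x_d$ is known in advance, bounded and continuously differentiable, and $\dot x_d\in\mathcal C^\omega$.

A *rate* is a nonincreasing function $\varepsilon:[0,\infty)\to(0,1]$ that tends to zero and has Lipschitz constant at most $1/2$. Every positive nonincreasing $f$ lies above a rate, for example $\inf_{s\ge0}\{\min(f(s),e^{-s})+|t-s|/2\}$. The objective is to make $e$ and $\tilde\theta$ of order $\varepsilon(t)$ for a given rate. The second goal uses the following condition.

**Condition (R).** For all sufficiently large $t$, the point $(x_d(t),t)$ belongs to the closure of the set on which $J$ has full column rank.

No lower bound on the singular values of $J$ is imposed. For $n=1$, Condition (R) holds for every reference, including $x_d=0$, when $Y_h=[x\ \ x^2\ \cdots\ x^m]$ and $k=m$. It also holds when $Y_h=xe^{-t}\sin t$ and $k=1$.

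### B. Control and Update Law Development

The state will be made to follow $x_d+p$, where $p$ is a probing signal defined below. Let

$$z\triangleq e-p,\qquad q\triangleq Lz,\qquad \rho\triangleq\|Y(x,t)\|_F\ge1,\qquad \sigma_i\triangleq\phi(q_i),$$

where $\|\cdot\|_F$ is the Frobenius norm and $\phi(a)\triangleq|a|^{1/2}\operatorname{sgn}(a)+a$. The input is

$$u\triangleq\dot x_d+\dot p-\rho\,(v+\sigma)-\frac{\dot L}{L}z, \tag{4}$$

where $v$ is a Filippov solution of

$$\dot v_i=L\rho\left(\tfrac12\operatorname{sgn}(q_i)+\tfrac32|q_i|^{1/2}\operatorname{sgn}(q_i)+q_i\right),\qquad v(0)=0. \tag{5}$$

For $q_i\ne0$, the expression in parentheses equals $\phi'(q_i)\phi(q_i)$.

Fix a smooth nondecreasing function $\gamma$ with $\gamma=0$ on $(-\infty,0]$ and $\gamma=1$ on $[1,\infty)$. The gain is $L=1$ on $[0,1]$. For each integer $r\ge1$ and $t\in[r,r+1]$,

$$L(t)\triangleq\begin{cases}L(r),& z\equiv0\text{ on }[r-1,r],\\ L(r)+\gamma(t-r),&\text{otherwise.}\end{cases} \tag{6}$$

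To construct $p$, select a modulus $\nu$ with

$$\omega(h)/\nu(h)\to0\quad\text{as }h\to0, \tag{7}$$

such as $\nu=\sqrt\omega$. Also fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac34,\frac34)$.

*Slots.* Set $t_0=0$, $\Delta_j=\varepsilon(t_j)$ and $t_{j+1}=t_j+\Delta_j$. Slot $j$ is the interval $[t_j,t_{j+1}]$, and $\bar t_j$ is its midpoint. Since $\varepsilon$ is a rate, $t_j\to\infty$ and

$$\Delta_j/2\le\varepsilon(t)\le\Delta_j\quad\text{on slot }j. \tag{8}$$

In particular, $\Delta_j/2\le\Delta_{j+1}\le\Delta_j$.

*Base point.* Within slot $j$, put $h_0=\Delta_j/2$. Choose a time $\tau_j$ and an offset $\xi_j\in\mathbb R^n$ with

$$|\tau_j-\bar t_j|\le\Delta_j/16,\qquad \|\xi_j\|\le\tfrac12h_0\min\{\Delta_j,\nu(h_0)\}, \tag{9}$$

such that $J_j\triangleq J(x_d(\tau_j)+\xi_j,\tau_j)$ has full column rank. Let $\mu_j$ be the smaller of $1$ and the least singular value of $J_j$. If no such choice exists, use $\tau_j=\bar t_j$, $\xi_j=0$ and $\mu_j=1$.

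Set $\delta_j\triangleq\mu_j\Delta_j/16$. Divide $[\tau_j,\tau_j+\delta_j]$ into $M$ equal windows, one for each multi-index $\alpha$, and denote their midpoints by $\tau_{j,\alpha}$.

*Scales.* Choose $h_1,\dots,h_k>0$ successively, with $b_l\triangleq h_l\nu(h_l)$, so that

$$h_1\le\frac{\delta_j}{4M},\qquad h_{l+1}\le\frac{h_l}{5},\qquad \nu(h_l)+\frac{\omega(h_l)}{\nu(h_l)}\le\delta_j\,b_1\cdots b_{l-1}. \tag{10}$$

This is possible by (7). Empty products equal one, and the dependence of $h_l$ and $b_l$ on $j$ is not displayed.

*Pulses.* For each $\alpha$, let $N=|\alpha|$ and write $\partial^\alpha=\partial_{i_1}\cdots\partial_{i_N}$. For $s\in\{-1,0,1\}^l$ with $l\le N$, define the node

$$\tau_{j,\alpha}(s)\triangleq\tau_{j,\alpha}+s_1h_1+\dots+s_lh_l.$$

With $E_i$ denoting the $i$th column of $I_n$, the probe on slot $j$ is

$$p(t)\triangleq\xi_j\,\chi\!\left(\frac{t-\bar t_j}{h_0}\right)+\sum_{|\alpha|\le k}\ \sum_{l=1}^{|\alpha|}\ \sum_{s\in\{-1,0,1\}^{l-1}}b_lE_{i_l}\,\chi\!\left(\frac{t-\tau_{j,\alpha}(s)}{h_l}\right). \tag{11}$$

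A term of width $h_l$ is called a pulse of level $l$. The probe depends only on known data.

*Update law.* The estimator samples the available signal $y\triangleq\rho v$. With $\lambda_0=1$ and $\lambda_{\pm1}=-\frac12$, it forms

$$g_{j,\alpha}\triangleq\frac1{b_1\cdots b_N}\sum_{s\in\{-1,0,1\}^N}\lambda_{s_1}\cdots\lambda_{s_N}\,y\big(\tau_{j,\alpha}(s)\big). \tag{12}$$

These vectors are stacked into $g_j$ in the same order as the blocks of $J$. At the end of slot $j$, the estimator computes

$$\vartheta_j\triangleq\big(J_j^TJ_j+\delta_j^2I\big)^{-1}J_j^Tg_j. \tag{13}$$

During slot $j$, $\hat\theta$ moves linearly from $\vartheta_{j-2}$ to $\vartheta_{j-1}$, where $\vartheta_{-2}=\vartheta_{-1}=0$. This law is causal and uses at most $3^kM$ samples per slot. The estimate does not enter (4).

## IV. Stability Analysis

Let $u_d\triangleq\dot x_d-Y(x_d,t)\theta$ be the input that would maintain $e=0$. Below, $C$ denotes constants that may change from line to line but do not depend on $t$ or $j$.

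**Theorem 1.** Let Assumptions 1–3 hold, let $\varepsilon$ be any rate, and let $\nu$ satisfy (7). For every $x(0)$, the closed loop (2), (4)–(13) has a solution, and every solution extends to $[0,\infty)$. Along each solution, $u$ and $\hat\theta$ are continuous, the signals $x,\dot x,u,v,\dot v,\hat\theta$ are bounded, and $L$ is eventually constant. There are constants $T$ and $C$, depending on $\theta$ and on the solution, such that $u\in\mathcal C^\nu$ on $[T,\infty)$ and, for $t\ge T$,

$$\|e\|\le\varepsilon(t),\qquad \|u-u_d\|\le C\varepsilon(t),\qquad \|J(x_d,t)\tilde\theta\|\le C\varepsilon(t). \tag{14}$$

If Condition (R) also holds, then $\hat\theta$ is Lipschitz and

$$\|\tilde\theta(t)\|\le C\varepsilon(t),\qquad t\ge T. \tag{15}$$

*Proof.* By Lemma 1 in the Appendix, $p$ is smooth and $p,\dot p$ are bounded. On each interval $[r,r+1]$, the gain $L$ is a fixed smooth function. The closed loop is then a locally bounded, upper semicontinuous differential inclusion with compact convex values. Solutions therefore exist and can be continued while they remain bounded [17, §7].

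*Boundedness.* Let $w\triangleq Y(x,t)\theta/\rho$, so that $\|w\|\le\bar\theta$. Equations (2) and (4) give

$$\dot q_i=L\rho\,(w_i-v_i-\sigma_i), \tag{16}$$

and hence $q_i$ is continuously differentiable. Wherever $q_i\ne0$,

$$\dot\sigma_i=\kappa_i(w_i-v_i-\sigma_i),\qquad \dot v_i=\kappa_i\sigma_i,\qquad \kappa_i\triangleq L\rho\,\phi'(q_i)>0.$$

The quadratic form $Q(a,b)\triangleq a^2+ab+\frac32b^2$ satisfies $\frac12(a^2+b^2)\le Q(a,b)\le2(a^2+b^2)$. For $V\triangleq Q(\sigma_i,v_i)$ and $q_i\neq0$,

$$\dot V=\kappa_i\left[-\sigma_i^2-v_i^2+(2\sigma_i+v_i)w_i\right].$$

Consider an open interval on which $V>10\bar\theta^2$. There $\sigma_i^2+v_i^2>5\bar\theta^2$, so $\dot V<0$ whenever $q_i\ne0$. At a zero of $q_i$ in this interval, $|v_i|>|w_i|$, and (16) shows that the zero is isolated. The continuous function $V$ is therefore decreasing on the interval. It follows that

$$V(t)\le\max\{V(0),10\bar\theta^2\}.$$

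Thus $\sigma$ and $v$ are bounded, whatever the behavior of $L$. Since $\|z\|\le\|q\|\le\|\sigma\|$, the state is bounded, and the solution exists for all time. Because $\dot L$ is bounded and $L\ge1$, both $u$ and $\dot x$ are bounded. Assumptions 1 and 2 now give $\bar w\triangleq\sup_t\|\dot w\|<\infty$.

*Exact sliding.* Define

$$W\triangleq Q(\sigma_i,v_i-w_i),\qquad S\triangleq\big(\sigma_i^2+(v_i-w_i)^2\big)^{1/2}.$$

For $q_i\ne0$, one has $\kappa_i\ge L/(2|q_i|^{1/2})\ge L/(2S)$, and so

$$\dot W=-\kappa_iS^2-\big(\sigma_i+3(v_i-w_i)\big)\dot w_i\le-\left(\tfrac L2-\sqrt{10}\,\bar w\right)S.$$

Suppose that (6) raises the gain infinitely often. Then eventually $L\ge2+7\bar w$, and $\dot W\le-\sqrt{W/2}$ whenever $q_i\ne0$. Where $W>0$, the zeros of $q_i$ are again isolated by (16). Hence $W$ reaches zero in finite time and stays there. This holds for every $i$, so $z$ eventually vanishes and the gain stops increasing, a contradiction.

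The gain is therefore eventually constant, and $\dot v$ is bounded. By (6), there is a time $T_0$ after which $z\equiv0$. Equation (16) then gives $v=w$, so

$$x=x_d+p,\qquad y=Y(x_d+p,t)\theta,\qquad t\ge T_0. \tag{17}$$

*Tracking.* For $t\ge T_0$, $e=p$ and

$$u=\dot x_d+\dot p-Y(x_d+p,t)\theta.$$

Lemma 1 yields the first two bounds in (14). The last term in $u$ is bounded and Lipschitz, $\dot p\in\mathcal C^\nu$, and $\mathcal C^\omega\subset\mathcal C^\nu$ by (7). Hence $u\in\mathcal C^\nu$ on $[T_0,\infty)$.

*Estimation.* For $t_j\ge T_0$, (17) and Lemma 2 give $\|g_j-J_j\theta(\tau_j)\|\le C\delta_j$. The vector $\vartheta_j$ minimizes $\|J_j\vartheta-g_j\|^2+\delta_j^2\|\vartheta\|^2$. Comparison with $\vartheta=\theta(\tau_j)$ shows that the minimum is at most $C\delta_j^2$. Consequently,

$$\|\vartheta_j\|\le C,\qquad \|J_j(\vartheta_j-\theta(\tau_j))\|\le C\delta_j. \tag{18}$$

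Only finitely many slots begin before $T_0$, so $\hat\theta$ is bounded.

Let $t$ lie in a sufficiently late slot $j$, and let $i\in\{j-2,j-1\}$. By (8) and (9), the quantities $|t-\tau_i|$, $\|\xi_i\|$ and $\Delta_i$ are at most $C\varepsilon(t)$. The functions $\theta$ and $x_d$ are Lipschitz, and $J$ is bounded and Lipschitz for bounded $x$. Thus (18) implies

$$\|J(x_d(t),t)(\vartheta_i-\theta(t))\|\le C\varepsilon(t).$$

Since $\hat\theta(t)$ is a convex combination of these two $\vartheta_i$, the third bound in (14) follows.

Under Condition (R), applied at $\bar t_i$, a full-rank choice in (9) exists for every large $i$. Then (18) gives

$$\|\vartheta_i-\theta(\tau_i)\|\le C\delta_i/\mu_i\le C\Delta_i,$$

which proves (15). It also gives $\|\vartheta_{j-1}-\vartheta_{j-2}\|\le C\Delta_j$, so the slopes of $\hat\theta$ are bounded. ∎

**Remark 1.** The feedback gain is bounded, but the weights in (12) are not. An error of size $\eta$ in the samples can change $g_{j,\alpha}$ by $2^N\eta/(b_1\cdots b_N)$. For $\omega(h)=h$ and $\nu(h)=\sqrt h$, condition (10) is met with $h_l$ of order $\delta_j^{2\cdot4^{l-1}}$. The test in (6) also presumes exact measurement. Theorem 1 makes no claim about noisy data or a fixed sampling period.

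In the next two theorems, a *controller* is any rule that generates $u$ and $\hat\theta$ from the history of $x$ and from known data. If $Y(x(t),t)\theta'(t)=Y(x(t),t)\theta(t)$ for all $t$ along a closed-loop solution for $\theta$, then the same triple $(x,u,\hat\theta)$ is also a solution for $\theta'$.

**Theorem 2.** Let Assumption 2 hold with $k=m$, let Assumption 3 hold, and let $Y(\cdot,t)$ be real analytic on $\mathbb R^n$ for each $t$. The following statements are equivalent.

1. The set of times $t$ at which the columns of $Y(\cdot,t)$ are linearly independent functions of $x$ is dense in some half-line.
2. For every rate $\varepsilon$, there is a controller whose solutions exist on $[0,\infty)$ and satisfy $\|e\|+\|\tilde\theta\|=O(\varepsilon(t))$ for every admissible $\theta$ and every initial state.

Statement 1 implies Condition (R), so the controller of Theorem 1 may be used. If $Y$ does not depend on $t$ and statement 1 fails, no controller gives $\tilde\theta\to0$ for all admissible $\theta$.

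*Proof.* Suppose that statement 1 holds. By Lemma 3, at each time of linear independence, $J(\cdot,t)$ has full column rank on a dense subset of $\mathbb R^n$. This gives Condition (R), and Theorem 1 gives statement 2.

Suppose that statement 1 fails. Then there are disjoint bounded open intervals $I_1,I_2,\dots$, tending to infinity, on which the columns are dependent at every time. The matrix

$$\Gamma(t)\triangleq\int_{\|x\|\le1}Y(x,t)^TY(x,t)\,dx$$

is of class $C^2$. By analyticity, its kernel consists of the vectors $c$ with $Y(\cdot,t)c\equiv0$. Each $I_l$ contains a subinterval on which $\Gamma$ has constant rank, and there the orthogonal projector onto $\ker\Gamma$ is nonzero and $C^2$.

Apply this projector to a suitable fixed vector and multiply by a small smooth cutoff. This gives a nonzero $C^2$ function $c_l$, compactly supported in $I_l$, such that $Y(\cdot,t)c_l(t)\equiv0$ and $\|c_l\|,\|\dot c_l\|,\|\ddot c_l\|\le1$. The sum $c=\sum_lc_l$ is admissible, and the parameters $0$ and $c$ have the same closed-loop solutions. Statement 2 would therefore force $\|c(t)\|=O(\varepsilon(t))$ for every rate. Choosing $s_l\in I_l$ with $c(s_l)\neq0$ and a rate with $\varepsilon(s_l)\le\|c(s_l)\|/l$ gives a contradiction.

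If $Y$ does not depend on $t$, the function $c$ can instead be taken constant and nonzero. The estimate cannot converge to both $0$ and $c$. ∎

**Theorem 3.** Let Assumptions 2 and 3 hold. Suppose that a controller has, for some admissible $\theta$, a solution on $[0,\infty)$ with $x$ and $u$ bounded and $u$ continuous. Then the same $(x,u,\hat\theta)$ is a solution for a bounded, continuously differentiable $\theta'$ with bounded derivative, such that

$$\liminf_{t\to\infty}\|\theta'(t)-\theta(t)\|>0.$$

Hence the estimation error fails to converge to zero for at least one of $\theta$ and $\theta'$. Moreover:

1. If $u\in\mathcal C^\omega$ on a half-line, or if $e=0$ on a half-line, then $\theta'$ can be taken admissible. The difference $\theta'-\theta$, its derivative, and the constant in (3) for that derivative can be made arbitrarily small.
2. If $u$ is uniformly continuous, then $\dot\theta'$ can be taken uniformly continuous.

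*Proof.* For $T\ge0$ and a nonzero $c\in\mathbb R^m$, set

$$\theta'(t)\triangleq\theta(t)+\gamma(t-T)\begin{bmatrix}c\\-Y_h(x(t),t)c\end{bmatrix}. \tag{19}$$

Then $Y(x(t),t)\theta'(t)=Y(x(t),t)\theta(t)$ for all $t$, and $\|\theta'-\theta\|\ge\|c\|$ for $t\ge T+1$. By (2), $\dot x$ is bounded and continuous, so $\theta'$ has the stated regularity.

The term $Y(x(t),t)\theta(t)$ is bounded and Lipschitz. If $u\in\mathcal C^\omega$ on $[T,\infty)$, it follows that $\dot x\in\mathcal C^\omega$ there. The same conclusion holds if $e=0$ on $[T,\infty)$, because then $\dot x=\dot x_d$. By the chain rule and Assumption 2, $\frac{d}{dt}Y_h(x(t),t)\in\mathcal C^\omega$ on that half-line. Thus $\theta'$ is admissible, and $\theta'-\theta$ scales linearly with $c$. The same argument, with uniform continuity in place of $\mathcal C^\omega$, proves the second assertion. ∎

**Remark 2.** Theorem 3 marks the limits of Theorem 1 in four respects.

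- Any modulus $\nu$ satisfying (7) is attainable for the input, whereas $\omega$ itself is not. In particular, the input of [1] is Lipschitz, so no estimator attached to that controller can identify all parameters with Lipschitz derivative within the prescribed bounds.
- Tracking at any prescribed rate is compatible with identification, whereas finite-time tracking is not.
- With bounded state and bounded continuous input, Assumption 1 cannot be relaxed to boundedness of $\theta$ and $\dot\theta$.
- If the input must also be uniformly continuous, no single controller identifies all bounded parameters with uniformly continuous derivative. Some prior modulus is needed.

## V. Conclusion

For the model of [1] with exact state measurement, time-varying parameters can be identified while the tracking error converges, both at any prescribed rate. Besides smoothness, this requires a known modulus for the parameter derivative and a rank condition on the regressor, but no excitation from the reference and no known bounds. For regressors analytic in the state, identification at every rate is possible exactly when the columns are linearly independent at a set of times dense in a half-line. The best joint accuracy under measurement noise or a limited sampling rate remains open.

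## References

[1] O. S. Patil, R. Sun, S. Bhasin, and W. E. Dixon, "Adaptive control of time-varying parameter systems with asymptotic tracking," arXiv:2007.11801, 2020.

[2] B. Xian, D. M. Dawson, M. S. de Queiroz, and J. Chen, "A continuous asymptotic tracking control strategy for uncertain nonlinear systems," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] O. S. Patil, A. Isaly, B. Xian, and W. E. Dixon, "Exponential stability with RISE controllers," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[4] O. S. Patil, "Output feedback RISE controllers with exponential tracking," arXiv:2612.14362, 2026.

[5] K. Chen and A. Astolfi, "Adaptive control for systems with time-varying parameters," *IEEE Trans. Autom. Control*, vol. 66, pp. 1986–2001, 2021.

[6] A. Levant, "Sliding order and sliding accuracy in sliding mode control," *Int. J. Control*, vol. 58, 1993.

[7] J. A. Moreno, "A linear framework for the robust stability analysis of a generalized super-twisting algorithm," in *Proc. Int. Conf. Electr. Eng., Comput. Sci. Autom. Control*, 2009.

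[8] D. Y. Negrete-Chávez and J. A. Moreno, "Second-order sliding mode output feedback controller with adaptation," *Int. J. Adapt. Control Signal Process.*, vol. 30, 2016.

[9] J. E. Gaudio, A. M. Annaswamy, E. Lavretsky, and M. A. Bolender, "Parameter estimation in adaptive control of time-varying systems under a range of excitation conditions," arXiv:1911.03810, 2019.

[10] R. Goel and S. B. Roy, "Composite adaptive control for time-varying systems with dual adaptation," arXiv:2206.01700, 2022.

[11] H. Ríos, D. Efimov, J. A. Moreno, W. Perruquetti, and J. G. Rueda-Escobedo, "Time-varying parameter identification algorithms: Finite and fixed-time convergence," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[12] A. Saoud, R. S. Johnson, and R. G. Sanfelice, "Robust hybrid finite-time parameter estimation without persistence of excitation," arXiv:2603.02534, 2026.

[13] C. Yuan and M. Zhou, "Delay-enabled adaptive learning of time-varying parameters," arXiv:2610.20322, 2026.

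[14] P. Combes, A. K. Jebai, F. Malrait, P. Martin, and P. Rouchon, "Adding virtual measurements by signal injection," in *Proc. Amer. Control Conf.*, 2016.

[15] V. Adetola and M. Guay, "Parameter convergence in adaptive extremum-seeking control," *Automatica*, vol. 43, 2007.

[16] M. Hairer and N. S. Pillai, "Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths," *Ann. Probab.*, vol. 41, 2013.

[17] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[18] A. Bostan and P. Dumas, "Wronskians and linear independence," *Amer. Math. Monthly*, vol. 117, 2010.

## Appendix

**Lemma 1.** The probe (11) is smooth and satisfies $\|p(t)\|\le\varepsilon(t)$, $\|\dot p(t)\|\le C\varepsilon(t)$ and $\dot p\in\mathcal C^\nu$. For $s\in\{-1,0,1\}^N$ with $N=|\alpha|$,

$$p\big(\tau_{j,\alpha}(s)\big)=\xi_j+\sum_{l:\,s_l=0}b_lE_{i_l}. \tag{20}$$

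*Proof.* By (10), $\sum_{l'>l}h_{l'}\le h_l/4$ for $l\ge1$. All nodes and pulses associated with $\alpha$ therefore lie within $\frac54h_1$ of $\tau_{j,\alpha}$. They are inside its window, whose half-length is at least $2h_1$. The level-zero pulse is supported in the interior of the slot and equals $\xi_j$ on $[\bar t_j-\Delta_j/8,\bar t_j+\Delta_j/8]$, which contains all the windows. Each bounded interval meets finitely many pulses, so $p$ is smooth.

Consider two level-$l$ centers in one window whose index vectors first differ at position $r\le l-1$. Their distance is at least

$$h_r-2\sum_{l'>r}h_{l'}\ge\tfrac12h_r\ge\tfrac52h_l.$$

Pulses of the same level thus have disjoint supports.

The node $\tau_{j,\alpha}(s)$ lies within $\frac54h_l$ of the center indexed by $(s_1,\dots,s_{l-1})$, so every other level-$l$ pulse vanishes there. For the pulse with that center, the argument of $\chi$ is within $\frac14$ of $s_l$. The value of $\chi$ is therefore $1$ if $s_l=0$ and $0$ otherwise. This proves (20).

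Induction in (10) gives $\nu(h_l)\le\delta_j\le1$ and $b_l\le h_l$ for $l\ge1$. Hence, on slot $j$,

$$\|p\|\le\tfrac14\Delta_j+\tfrac54h_1\le\tfrac12\Delta_j\le\varepsilon(t).$$

Every pulse of width $h$, including that of level zero, has amplitude at most $h\min\{\Delta_j,\nu(h)\}$. Its derivative is therefore bounded by $C\Delta_j$. Between times $t$ and $t'$, that derivative changes by at most

$$C\nu(h)\min\{1,|t-t'|/h\}\le C\nu(|t-t'|),$$

where monotonicity and concavity of $\nu$ were used. At most $k+1$ pulses are active at any time, so the claims about $\dot p$ follow. ∎

**Lemma 2.** Let Assumptions 1–3 hold. If $y=Y(x_d+p,t)\theta$ throughout slot $j$, then $\|g_j-J_j\theta(\tau_j)\|\le C\delta_j$, with $C$ independent of $j$.

*Proof.* Let $G(\xi,t)\triangleq Y(x_d(t)+\xi,t)\theta(t)$ for $\|\xi\|\le1$. Fix $\alpha$, put $D_l\triangleq\partial/\partial\xi_{i_l}$, and define

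$$(A_lF)(\xi,t)\triangleq\frac{F(\xi+b_lE_{i_l},t)-\frac12F(\xi,t-h_l)-\frac12F(\xi,t+h_l)}{b_l}.$$

Expanding the product of these operators and using (20) gives

$$g_{j,\alpha}=(A_1\cdots A_NG)(\xi_j,\tau_{j,\alpha}). \tag{21}$$

All evaluations below have $\|\xi\|\le1$ and $t$ in slot $j$.

Let $F$ be a $\xi$-derivative of $G$ of order at most $k-1$. By Assumptions 1–3, its second $\xi$-derivatives are bounded, and $\partial_tF(\xi,\cdot)\in\mathcal C^\omega$ uniformly in $\xi$. Taylor's formula gives

$$\|F(\xi+b_lE_{i_l},t)-F(\xi,t)-b_lD_lF(\xi,t)\|\le Cb_l^2.$$

In the time variable,

$$F(\xi,t)-\tfrac12F(\xi,t-h_l)-\tfrac12F(\xi,t+h_l)=-\tfrac12\int_0^{h_l}\big[\partial_tF(\xi,t+r)-\partial_tF(\xi,t+r-h_l)\big]dr,$$

and the right-hand side has norm at most $Ch_l\omega(h_l)$. Adding these two estimates, dividing by $b_l$, and using $b_l\le\nu(h_l)$ and (10) gives

$$\|(A_l-D_l)F\|\le C\left(b_l+\frac{\omega(h_l)}{\nu(h_l)}\right)\le C\delta_j\,b_1\cdots b_{l-1}. \tag{22}$$

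Now use the telescoping identity

$$A_1\cdots A_NG-D_1\cdots D_NG=\sum_{l=1}^NA_1\cdots A_{l-1}(A_l-D_l)D_{l+1}\cdots D_NG.$$

The function $D_{l+1}\cdots D_NG$ is a derivative of order at most $k-1$, so (22) applies to it. Each $A_r$ increases a uniform bound by a factor of at most $2/b_r$. The $l$th summand is therefore bounded by $2^{l-1}C\delta_j$. With (21), this yields

$$\|g_{j,\alpha}-\partial_\xi^\alpha G(\xi_j,\tau_{j,\alpha})\|\le C\delta_j.$$

For $N=0$, the left-hand side is zero.

Finally, $\partial_\xi^\alpha G$ is Lipschitz in $t$, uniformly in $\xi$, for $|\alpha|\le k$, and $|\tau_{j,\alpha}-\tau_j|\le\delta_j$. Since $\partial_\xi^\alpha G(\xi_j,\tau_j)$ is the block of $J_j\theta(\tau_j)$ indexed by $\alpha$, the result follows. ∎

The last lemma is a version of the classical generalized Wronskian criterion (cf. [18]).

**Lemma 3.** Fix $t$, and suppose that $Y(\cdot,t)$ is real analytic on $\mathbb R^n$ with linearly independent columns. For $k=m$, the matrix $J(x,t)$ has full column rank for a dense set of $x$.

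*Proof.* Let $J^{(l)}(x)$ stack the blocks with $|\alpha|\le l$. Suppose that $J^{(m)}$ has a nonzero kernel throughout some open ball. By lower semicontinuity of rank, the ball can be replaced by a smaller one on which each of $J^{(0)},\dots,J^{(m)}$ has constant rank.

The kernels are nested, and $\ker J^{(0)}$ has dimension $m$ because $Y=[Y_h\ \ I_n]$. Their $m+1$ dimensions all lie in $\{1,\dots,m\}$, so $\ker J^{(l)}=\ker J^{(l+1)}\ne\{0\}$ on the ball for some $l<m$. Let $P(x)$ be the smooth orthogonal projector onto this kernel.

The rows of $\partial_iJ^{(l)}$ are rows of $J^{(l+1)}$, so $(\partial_iJ^{(l)})P=0$. Differentiating $J^{(l)}P=0$ then gives $J^{(l)}\partial_iP=0$, that is, $\partial_iP=P\,\partial_iP$. Transposition gives $\partial_iP=(\partial_iP)P$. Differentiating $P^2=P$ now yields $\partial_iP=2\,\partial_iP$, so $P$ is constant.

Any nonzero vector $c$ in the range of $P$ satisfies $Y(x,t)c=0$ on the ball. By analyticity, this holds on all of $\mathbb R^n$, contradicting linear independence. ∎
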